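# How Conservative Must a Quadratic Variance Estimator Be under Two-Way Clustering?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Vogelsang (2024) propose a positive semi-definite variance estimator for panels with two-way clustering (DKA, hereafter) that doubles the true variance when the data are i.i.d. We ask how far this cost can be reduced for tests on a panel mean. We consider estimators that are quadratic forms in the data, with nonrandom weights that are positive semi-definite or have bounded trace norm. First, among positive semi-definite estimators with the same fixed-$b$ limit under clustering, DKA is asymptotically the least conservative for i.i.d. normal data. Second, doubling is not enough for uniform size control. Suppose an estimator is consistent under clustering and its test with normal critical value $z$ is valid uniformly over linear hypotheses. Then it must inflate the i.i.d. variance by a factor of at least $(z^2+1)^2/4+3/2$, about 7.36 at the 5% level. Third, adding a multiple of the "average of HACs" estimator to DKA attains this bound to within $1/2$ at every level up to 10%, and attains it exactly at all sufficiently small levels. This last result uses small bandwidths and assumes fourth moments, mixing, and no exact cancellation in long-run variances. It rests on a sharp inequality for Gaussian quadratic polynomials.

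## 1 Introduction

Standard errors for panel data often have to allow for dependence within units and within time periods. Cameron, Gelbach and Miller (2011) and Thompson (2011) give variance estimators for this purpose. Chiang, Hansen and Sasaki (2024) give a Bartlett kernel version (CHS, hereafter) that is consistent when the time effects are serially correlated.

Chen and Vogelsang (2024) write the CHS estimator as $\widehat\Omega_{\rm A}+\widehat\Omega_{\rm DK}-\widehat\Omega_{\rm NW}$. The three terms are the Arellano (1987) estimator, the Driscoll and Kraay (1998) estimator, and the average of unit-level Newey and West (1987) estimators. They derive its fixed-$b$ limit in the sense of Kiefer and Vogelsang (2005) and offer two bias corrections. The first, BCCHS, rescales the whole expression and can be negative. The second, DKA, rescales the second term and drops the third. DKA is positive semi-definite, but its mean is asymptotically twice the true variance when the data are i.i.d. They recommend it to researchers whose priority is to avoid over-rejection.

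This raises two questions. Could another positive semi-definite estimator avoid the factor of two? And how large must the factor be if over-rejection is to be ruled out uniformly?

The answer to the first question is no. Any positive semi-definite quadratic estimator that shares the fixed-$b$ limit of DKA under one clustered design is asymptotically at least as large as DKA, in distribution, for i.i.d. normal data.

The second question is the main subject of the paper. Let $z$ be the two-sided normal critical value, and define
$$
\kappa_1(z):=\frac{(z^2+1)^2}{4},\qquad \kappa_0(z):=\kappa_1(z)-\frac12 .
$$
Consider a quadratic estimator that is consistent under clustering and whose weight matrix is positive semi-definite or has bounded trace norm. The weights need not come from a kernel or treat units symmetrically. We show that its test over-rejects along some sequence of linear hypotheses unless it inflates the i.i.d. variance by a factor of at least $2+\kappa_0(z)$. For DKA with a small bandwidth, the rejection probability of a nominal 5% test can exceed 8.2% in the limit.

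The bound is nearly attained by changing one coefficient in the three-term formula. CHS gives $\widehat\Omega_{\rm NW}$ the coefficient $-1$, and DKA gives it $0$. For panel means with small bandwidths, under Assumption 1 below, the coefficient $\kappa_1(z)$ gives uniform validity at every level up to 10%. At sufficiently small levels, a coefficient gives uniform validity if and only if it is at least $\kappa_0(z)$. At the 5% level the threshold lies between about $5.36$ and $5.86$. The proof uses an inequality comparing a Gaussian quadratic polynomial with the length of its gradient. We obtain it by the localization method of Lovász and Simonovits (1993), in the form given by Fradelizi and Guédon (2004).

Several earlier results are close to ours. MacKinnon, Nielsen and Webb (2021) found the factor of two for the two-term cluster estimator, and the pigeonhole bootstrap of Owen (2007) has a factor of three. LaMotte (1973) and McCullagh (2000) identify obstacles to unbiased variance estimation by nonnegative quadratic forms and by resampling. Yap (2026) characterizes quadratic estimators whose expectation is conservative when means are heterogeneous. Our first result is a short distributional argument in this tradition. Our main bound concerns rejection probabilities, and so it depends on the level.

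That weak effects and interactions threaten uniformity is also known. Menzel (2021) shows that the distribution of the mean cannot be estimated uniformly and proposes a conservative bootstrap. Davezies, D'Haultfœuille and Guyonvarch (2025) obtain analytic tests that are uniformly valid when the relative strength of the effects is restricted. They discuss an example with two weak effects, and our design is of that type. Hounyo and Lin (2026) give a uniformly valid bootstrap under serial and spatial dependence that is asymptotically exact in the Gaussian regimes. Hounyo, Lin, Song and Wang (2026) bound the rate at which intervals can shrink when coverage must be uniformly *exact*. We require only size control, keep the usual rate, and study the constant that a quadratic estimator must pay. Andrews and Mikusheva (2016) use the related idea of correcting a test by a curvature bound, for minimum distance statistics. To our knowledge, the constants $\kappa_0$ and $\kappa_1$ and the Gaussian inequality are new.

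Section 2 defines the model and the class of estimators. Section 3 gives the lower bounds. Section 4 gives the Gaussian inequality and the estimator that nearly attains the main bound. Section 5 concludes, and the Appendix contains the proofs.

## 2 Quadratic Variance Estimators for Two-Way Clustering

We work with the multivariate mean model
$$
y_{it}=\theta+f(\alpha_i,\gamma_t,\varepsilon_{it}),\qquad i=1,\dots,N,\quad t=1,\dots,T,
$$
where $y_{it}$ is $k\times1$ and $\theta={\rm E}(y_{it})$ is estimated by the pooled mean $\widehat\theta$. Limits are taken along a sequence $(N,T)\to\infty$ with $N/T\to c\in(0,\infty)$. Write
$$
y_{it}-\theta=a_i+g_t+w_{it}+e_{it},\tag{2.1}
$$
where $a_i={\rm E}(y_{it}-\theta\mid\alpha_i)$, $g_t={\rm E}(y_{it}-\theta\mid\gamma_t)$, and $e_{it}=y_{it}-{\rm E}(y_{it}\mid\alpha_i,\gamma_t)$. The remaining term $w_{it}$ is the interaction. Let ${\rm LRV}$ denote the sum of all autocovariances over time.

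**Assumption 1.** *(i) The families $\{\alpha_i\}$, $\{\gamma_t\}$ and $\{\varepsilon_{it}\}$ are mutually independent. The first and third are i.i.d. The second is strictly stationary with strong mixing coefficients $O(\ell^{-\lambda})$ for some $\lambda>2$. (ii) ${\rm E}\|y_{it}\|^4<\infty$. (iii) For every $1\times k$ vector $R$, ${\rm LRV}(Rg_t)=0$ implies $Rg_t=0$ almost surely, and likewise for $Rw_{it}$.*

Parts (i) and (ii) follow from Assumptions 1 and 2(i)–(ii) of Chen and Vogelsang (2024). Part (iii) excludes a nonzero component that cancels exactly over time. Any of the four components may be absent.

For a scalar panel $x=(x_{it})$ with mean $\bar x$, let $\hat v_{it}=x_{it}-\bar x$. Let $K_{ts}=(1-|t-s|/M)_+$ for an integer bandwidth $M$, and define
$$
\widehat\Omega_{\rm A}=\frac{\sum_i\sum_{t,s}\hat v_{it}\hat v_{is}}{N^2T^2},\qquad
\widehat\Omega_{\rm DK}=\frac{\sum_{i,j}\sum_{t,s}K_{ts}\hat v_{it}\hat v_{js}}{N^2T^2},\qquad
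\widehat\Omega_{\rm NW}=\frac{\sum_i\sum_{t,s}K_{ts}\hat v_{it}\hat v_{is}}{N^2T^2}.
$$
With $h(b)=1-b+b^2/3$, consider the family
$$
\widehat\Omega_\kappa:=\widehat\Omega_{\rm A}+h(M/T)^{-1}\widehat\Omega_{\rm DK}+\kappa\,\widehat\Omega_{\rm NW}.\tag{2.2}
$$
DKA is $\widehat\Omega_0$. Our lower bounds cover a much larger class.

**Definition 1.** A *quadratic variance estimator* has the form $\widehat\Omega(x)=(NT)^{-1}x'Bx$, where $B=B_{NT}$ is a nonrandom symmetric $NT\times NT$ matrix with $B\mathbf 1=0$. Its *inflation factor* is $\rho_{NT}:={\rm tr}(B)$.

(a) It is *regular* if $B$ is always positive semi-definite, or if the sum of the absolute eigenvalues of $B$ is bounded.

(b) It is *consistent* if $N\widehat\Omega(x)\overset{p}{\to}\sigma_1^2+c\sigma_2^2$ whenever $x_{it}=\sigma_1\alpha_i+\sigma_2\gamma_t$ with fixed $\sigma_1,\sigma_2$ and independent standard normal $\alpha_i,\gamma_t$.

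For i.i.d. data, $\rho_{NT}$ equals ${\rm E}\widehat\Omega/{\rm Var}(\bar x)$. When $M\to\infty$ and $M/T\to0$, the CHS, BCCHS and DKA estimators are regular and consistent, and their inflation factors tend to 1, 1 and 2.

Quadratic estimators arise whenever one covariance matrix is to serve all linear hypotheses. If $R\widehat\Omega(y)R'=\widehat\Omega(Ry)$ for all $R$ and all data, then the scalar estimator obeys the parallelogram law and, if continuous, is a quadratic form. Eigenvalue truncation, maxima of standard errors and data-dependent bandwidths fall outside the class.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. The nominal level is $p=2\bar\Phi(z)$.

**Definition 2.** An estimator is *uniformly valid at level $p$* if, for every $k$ and every process satisfying Assumption 1,
$$
\limsup_{(N,T)\to\infty}\ \sup_{R\in\mathbb R^{1\times k}}\ {\rm P}\Big((R\widehat\theta-R\theta)^2>z^2\,\widehat\Omega(Ry)\Big)\le p .
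$$

The process is held fixed in this definition, and only the hypothesis varies. Equivalently, the weights on finitely many fixed components may change with the sample size.

## 3 Lower Bounds

### 3.1 Positive Semi-Definiteness under Fixed-$b$ Asymptotics

Let $x^\circ_{it}=\alpha_i+c^{-1/2}\gamma_t$ with independent standard normal components, and let $\varepsilon$ be a panel of i.i.d. standard normals. For $M=[bT]$, Chen and Vogelsang (2024, Theorem 3 and the proof of Theorem 4) show that $N\widehat\Omega_0(x^\circ)$ and $NT\widehat\Omega_0(\varepsilon)$ both converge weakly to $1+P(b)/h(b)$. Here $P(b)$ is the scalar Bartlett fixed-$b$ limit, which has mean $h(b)$. The correct variance is 2 in the first case and 1 in the second. The next result shows that the first limit forces the second.

**Theorem 1.** *Let $\widehat\Omega^{1/2}$ be a seminorm that vanishes on constant panels, as it is for every positive semi-definite quadratic variance estimator. If $N\widehat\Omega(x^\circ)\Rightarrow V$, then for every real $v$,*
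$$
\liminf\ {\rm P}\big(NT\widehat\Omega(\varepsilon)>v\big)\ge{\rm P}(V>v).
$$

DKA meets this bound with equality at every $b$. In this sense its i.i.d. limit cannot be improved.

### 3.2 Uniform Validity

Take independent standard normal $\alpha_i$ and $\gamma_t$, and let $y_{it}=(\alpha_i,\gamma_t,\alpha_i\gamma_t)'$. This process satisfies Assumption 1 with $\theta=0$. The choice $R=(\delta/\sqrt T,\delta/\sqrt N,1)$ gives
$$
x_{it}=\delta\Big(\frac{\alpha_i}{\sqrt T}+\frac{\gamma_t}{\sqrt N}\Big)+\alpha_i\gamma_t .\tag{3.1}
$$

**Theorem 2.** *Fix $z>0$.*

*(i) Let $\widehat\Omega$ be a regular and consistent quadratic variance estimator with*
$$
\liminf\rho_{NT}<2+\kappa_0(z).
$$
*Then, for all sufficiently large fixed $\delta$, design (3.1) gives $\limsup{\rm P}(\bar x^2>z^2\widehat\Omega(x))>p$. In particular, $\widehat\Omega$ is not uniformly valid at level $p$.*

*(ii) Let $\kappa\ge0$, $M\to\infty$ and $M/T\to0$. Design (3.1) with $\delta=(z^2+\kappa)^{1/2}$ gives*
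$$
\liminf\ {\rm P}\big(\bar x^2>z^2\widehat\Omega_\kappa(x)\big)\ge\bar\Phi(\delta/\sqrt2)-\bar\Phi(3\delta/\sqrt2).
$$

The reason is that the estimated variance in (3.1) moves with the estimation error. For large $\delta$ this shifts the acceptance interval by order $1/\delta$, which raises the rejection probability by order $1/\delta^2$. The estimator can offset the increase only through the weight it puts on the interaction. A quadratic form gives the same expected weight to $\alpha_i\gamma_t$ as to i.i.d. noise, so the required weight appears in $\rho_{NT}$.

Since $\kappa_0(z)\to\infty$, no regular and consistent estimator with bounded inflation is uniformly valid at all levels. Both theorems also bind in linear panel regressions, which include the regression on a constant.

## 4 Inference

### 4.1 A Gaussian Inequality

When the interaction has finite rank, the scaled mean converges to a quadratic polynomial $F$ in independent normals. The scaled DKA estimator converges to at least $\|\nabla F\|^2$, and the scaled average of HACs bounds the squared curvature of $F$. The next theorem says how much of this curvature must be added.

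**Theorem 3.** *Let $\xi\sim N(0,I_n)$. Let $F$ be a polynomial of degree at most two with ${\rm E}F(\xi)=0$ and Hessian $H$.*

*(i) If $z^2\ge2.7$, then*
$$
{\rm P}\Big(F(\xi)^2>z^2\big\{\|\nabla F(\xi)\|^2+\kappa_1(z)\|H\|_{\rm op}^2\big\}\Big)\le2\bar\Phi(z).
$$
*For each such $z$, the constant $\kappa_1(z)$ cannot be reduced.*

*(ii) There is an absolute constant $z_0$ such that, if $z\ge z_0$ and the eigenvalues of $H$ are symmetric about zero, then*
$$
{\rm P}\Big(F(\xi)^2>z^2\big\{\|\nabla F(\xi)\|^2+\tfrac12\kappa_0(z)\,{\rm tr}(H^2)\big\}\Big)\le2\bar\Phi(z).
$$

The bounds do not depend on the dimension or on the linear part of $F$, and the right side is the exact normal tail.

### 4.2 A Uniformly Valid Variance Estimator

**Theorem 4.** *Suppose $M\to\infty$ and $M/T\to0$. For every fixed real $\kappa$, the estimator $\widehat\Omega_\kappa$ is regular and consistent, and $\rho_{NT}\to2+\kappa$. In addition:*

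*(i) If $p\le0.10$ and $\kappa\ge\kappa_1(z)$, it is uniformly valid at level $p$.*

*(ii) If $z>z_0$, it is uniformly valid at level $p$ if and only if $\kappa\ge\kappa_0(z)$.*

*(iii) Under Assumption 1, for fixed $R$ with ${\rm Var}(Ra_i)+{\rm LRV}(Rg_t)>0$, its null rejection probability tends to $p$.*

*The same conclusions hold if $\widehat\Omega_{\rm NW}$ is computed after removing unit and time means.*

Let $\rho^*(p)$ be the infimum of $\liminf\rho_{NT}$ over regular, consistent and uniformly valid quadratic estimators. Theorems 2 and 4 give, for $p\le0.10$,
$$
\frac{(z^2+1)^2}{4}+\frac32\ \le\ \rho^*(p)\ \le\ \frac{(z^2+1)^2}{4}+2,
$$
with equality on the left for all sufficiently small $p$.

**Table 4.1: The Cost of Uniform Validity**

| Level | Necessary $\kappa$ | Sufficient $\kappa$ | Range for $\rho^*$ | Lower bound on DKA's worst-case size |
|---|---|---|---|---|
| 10% | 2.93 | 3.43 | 4.93 to 5.43 | 12.2% |
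| 5% | 5.36 | 5.86 | 7.36 to 7.86 | 8.2% |
| 1% | 14.07 | 14.57 | 16.07 to 16.57 | 3.4% |

*Note:* Entries are rounded values of the asymptotic formulas in Theorems 2 and 4. The last column is rounded down.

## 5 Conclusion

### 5.1 Summary

The doubling of the i.i.d. variance by DKA is unavoidable for positive semi-definite quadratic estimators with its limit under clustering. For regular and consistent quadratic estimators with normal critical values, uniform validity costs much more. For panel means, the least inflation factor is determined to within $1/2$ at levels up to 10%, and exactly at sufficiently small levels. Arbitrary weights can improve on the family (2.2) by at most that $1/2$.

### 5.2 Empirical Recommendations

DKA should not be treated as conservative when the unit and time effects may both be weak relative to an interaction. For a 5% test on a panel mean, $\widehat\Omega_\kappa$ with $\kappa=5.86$ and a small bandwidth is positive semi-definite and uniformly valid. It is sensible to remove unit and time means before computing the third term, because additive effects then leave that term unchanged.

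There is no first-order loss under non-degenerate clustering. For i.i.d. data, however, the interval is about 2.8 times as long as the one based on the true variance. A researcher who finds this too costly must give up consistency or the normal critical value, or leave the regular quadratic class. The bootstrap of Hounyo and Lin (2026) is one such alternative.

### 5.3 Further Discussion

We have not closed the gap of $1/2$ at conventional levels, and the proof gives no usable value of $z_0$. Theorem 4 covers means, single restrictions and small bandwidths, with uniformity in the sense of Definition 2. It does not cover fixed $b>0$ or general regressions, and we report no finite sample evidence.

Theorem 2(i) does not cover tests that are deliberately conservative under non-degenerate clustering, such as DKA with a larger critical value. Theorem 2(ii) shows that this critical value would have to exceed 2.32 at the 5% level. The best trade-off between the two kinds of conservativeness remains open.

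## Appendix

Let $\Pi_a$, $\Pi_g$ and $\Pi_w$ be the orthogonal projections that map a panel to its centered unit means, its centered time means, and its two-way demeaned residuals. They are mutually orthogonal and sum to the projection that removes the overall mean. Symbols introduced in a proof are local to that proof.

***Proof of Theorem 1:*** We use the following result of Anderson (1955). If $X$ and $Y$ are centered Gaussian vectors and ${\rm Var}(Y)-{\rm Var}(X)$ is positive semi-definite, then ${\rm P}(Y\in C)\le{\rm P}(X\in C)$ for every closed, convex, symmetric set $C$.

The demeaned panel $x^\circ$ has covariance matrix $T\Pi_a+(N/c)\Pi_g$. This is at most $d\,I$, where $d=\max(T,N/c)$. The sublevel sets of $\widehat\Omega$ are closed, convex and symmetric, and demeaning does not change $\widehat\Omega$. Hence
$$
{\rm P}\big(NT\widehat\Omega(\varepsilon)>v\big)\ge{\rm P}\big((T/d)\,N\widehat\Omega(x^\circ)>v\big).
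$$
Since $T/d\to1$, the portmanteau theorem gives the result. $\square$

***Proof of Theorem 2:*** For part (i), pass to a subsequence along which $\rho_{NT}\to\rho<2+\kappa_0(z)$. By regularity, the sum of the absolute eigenvalues of $B$ is bounded along it.

*Step 1: the limit of the test.* Define the panels
$$
x^a_{it}=\frac{\alpha_i-\bar\alpha}{\sqrt T},\qquad x^g_{it}=\frac{\gamma_t-\bar\gamma}{\sqrt N},\qquad x^w_{it}=(\alpha_i-\bar\alpha)(\gamma_t-\bar\gamma).
$$
They have mean zero, are uncorrelated, and have covariance matrices $\Pi_a$, $\Pi_g$ and $\Pi_w$. They are independent of $X=\delta+\sqrt N\bar\alpha$ and $Y=\delta+\sqrt T\bar\gamma$, which are independent $N(\delta,1)$ variables. In design (3.1),
$$
\sqrt{NT}\,\bar x=XY-\delta^2,\qquad x-\bar x\mathbf 1=Yx^a+Xx^g+x^w .
$$

The inner product of any of the three panels with a fixed unit vector is a linear or bilinear Gaussian form with variance at most one. Each of its moments is therefore bounded by a constant. The spectral decomposition of $B$ and Minkowski's inequality show that the six variables $x^{j\prime}Bx^l$, $j,l\in\{a,g,w\}$, have bounded moments of every order.

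Consistency at $(\sigma_1,\sigma_2)=(1,0),(0,1),(1,1)$ gives
$$
x^{a\prime}Bx^a\overset p\to1,\qquad x^{g\prime}Bx^g\overset p\to1,\qquad x^{a\prime}Bx^g\overset p\to0 .
$$
By uniform integrability, ${\rm tr}(B\Pi_a)\to1$ and ${\rm tr}(B\Pi_g)\to1$, so ${\rm tr}(B\Pi_w)\to\rho-2$. Along a further subsequence, which does not depend on $\delta$,
$$
(x^{a\prime}Bx^w,\ x^{g\prime}Bx^w,\ x^{w\prime}Bx^w)\Rightarrow(C_a,C_g,\Xi).
$$
The limit is independent of $(X,Y)$, has all moments, and has mean $(0,0,\rho-2)$. By the portmanteau theorem, the lower limit of the rejection probability along this subsequence is at least
$$
\pi(\delta):={\rm P}\Big((XY-\delta^2)^2>z^2\{X^2+Y^2+2C_aY+2C_gX+\Xi\}\Big).
$$

*Step 2: expansion for large $\delta$.* Put $\eta=1/(\sqrt2\delta)$. Define independent standard normals $s$ and $v$ by $(X+Y)/\sqrt2=\eta^{-1}+s$ and $(X-Y)/\sqrt2=v$. Let
$$
C=\frac{C_a+C_g}{\sqrt2},\qquad G=v^2+\sqrt2(C_g-C_a)v+\Xi-C^2,\qquad D=\frac{z^2+v^2}{2}.
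$$
The event defining $\pi(\delta)$ is
$$
\{s+\eta(s^2-v^2)/2\}^2>z^2\big[\{1+\eta(s+C)\}^2+\eta^2G\big].\tag{A.1}
$$

Restrict $s,v,C_a,C_g,\Xi$ to be at most $\eta^{-1/100}$ in absolute value. The excluded event has probability $O(\eta^j)$ for every $j$. For small $\eta$, the bracket in (A.1) is then positive, and the signed $t$-ratio has derivative in $s$ between $1/2$ and $2$. Taylor expansion shows that the ratio equals $\pm z$ at
$$
s_\pm=\pm z+\eta(D\pm zC)\pm\eta^2zG/2+O(\eta^{5/2}),
$$
uniformly on the restricted set. Expanding $\bar\Phi$ around $z$ gives
$$
\bar\Phi(s_+)+\bar\Phi(-s_-)=p-2z\phi(z)\eta C+z\phi(z)\eta^2(D^2+z^2C^2-G)+O(\eta^{5/2}).\tag{A.2}
$$
We have ${\rm E}C=0$, ${\rm E}D^2=\kappa_0(z)+1$ and ${\rm E}G=\rho-1-{\rm E}C^2$. Therefore
$$
\pi(\delta)=p+z\phi(z)\eta^2\big\{2+\kappa_0(z)-\rho+(1+z^2){\rm E}C^2\big\}+o(\eta^2).
$$
The term in braces is positive, which proves (i).

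For part (ii), Lemma 3 below, whose proof does not use this theorem, gives $NT\widehat\Omega_\kappa\Rightarrow X^2+Y^2+\kappa$ jointly with the mean. Let $U=(X+Y)/\sqrt2\sim N(\sqrt2\delta,1)$. If $U^2<\delta^2/2$, then
$$
2z(U^2+v^2+\kappa)^{1/2}\le\delta^2+U^2+v^2<2\delta^2+v^2-U^2=2|XY-\delta^2|.
$$
So the limiting test rejects on this event, whose probability is the stated bound. $\square$

***Proof of Theorem 3:*** Localization will reduce part (i) to the following statement about truncated normals.

**Lemma 1.** *Let $s$ be a standard normal conditioned on an interval $[l,r]$, with mean $\mu$. Let $z^2\ge2.7$, $\tau\ge0$, $\omega=z(1+\tau^2)^{1/2}$ and $|d|\le\tau-z^2\tau^3/(z^2+1)$. Then ${\rm P}(|s-\mu-d|\ge\omega)\le p$.*

*Proof.* By reflection assume $l+r\ge0$, so that $\mu\ge0$. Let $Z\sim N(0,1)$ and $\Psi(t)={\rm P}(|Z+t|\ge\omega)$, which increases in $t\ge0$.

Put $t_0=\tau(1+\tau^2)^{-1/2}$. The ratio of the density of $|Z+t_0|$ to that of $|Z|(1-t_0^2)^{-1/2}$ is proportional to $\cosh(t_0x)e^{-t_0^2x^2/2}$, which is nonincreasing in $x\ge0$. The first variable is thus stochastically smaller, and $\Psi(t_0)\le{\rm P}(|Z|\ge z)=p$.

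We have $t_0\ge\tau-\tau^3/2\ge|d|+0.22|d|^3$ and $\Psi'(t)\le2\phi(1)t$. It follows that
$$
\Psi(|d|+\mu)\le p+\phi(1)\big(\mu^2+2|d|\mu-0.44d^4\big)_+\le p+0.242\,(\mu^2+1.6\mu^{4/3}),\tag{A.3}
$$
where the last step maximizes over $d$. By the Cauchy–Schwarz inequality, $\omega-|d|\ge\omega-\tau\ge(z^2-1)^{1/2}>1.3$.

*Case 1: $l<\mu+d-\omega$.* Then $1.3<\mu-l\le{\rm E}(Z-l\mid Z>l)$. The right side decreases in $l$ and is below $1.29$ at $l=-1$. Hence $l<-1$, $\mu<0.29$ and $q:=\Phi(l)<0.159$. Hölder's inequality gives
$$
(1-q)\mu\le\phi(l)={\rm E}(|Z|;Z<l)\le(3/2)^{1/4}q^{3/4},
$$
so $\mu^{4/3}\le1.5q$. Since $\mu^{2/3}<0.44$, (A.3) yields $\Psi(|d|+\mu)\le p+0.5\mu^{4/3}\le p+0.75q$.

The half-line $(-\infty,l)$ lies in the rejection set and is removed by the conditioning. Also ${\rm P}(l\le Z\le r)\ge1-2q$. Using $p<1/8$, we obtain
$$
{\rm P}(|s-\mu-d|\ge\omega)\le\frac{p+0.75q-q}{1-2q}\le p .
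$$

*Case 2: $l\ge\mu+d-\omega$.* Only the upper tail matters. The median $m$ of $s$ is nonnegative, so $\phi(m+t)\le\phi(m-t)$ for $t\ge0$. This gives ${\rm P}(s>m+t)\ge{\rm P}(s<m-t)$ for $t\le m-l$, and the same inequality is trivial for larger $t$. Integrating shows that $\mu\ge m$. With $x=\omega-|d|$, log-concavity of $\bar\Phi$ gives
$$
{\rm P}(s\ge\mu+d+\omega)\le{\rm P}(s\ge m+x)\le\frac{\bar\Phi(m+x)}{2\bar\Phi(m)}\le\bar\Phi(x)\le\Psi(|d|)\le p.\qquad\square
$$

*Part (i), Step 1: localization.* The case $H=0$ is immediate, so normalize $\|H\|_{\rm op}=1$. Let $\mathcal R$ be the closed set where $F^2\ge z^2(\|\nabla F\|^2+\kappa_1)$. Suppose that ${\rm P}(\xi\in\mathcal R)>p$.

We use the localization theorem of Fradelizi and Guédon (2004) in the following form. Let $f_1$ be continuous, and $f_2$ bounded and upper semicontinuous, on a compact convex set. Consider the log-concave probability measures on that set with $\int f_1\ge0$, and suppose there is one. Then $\int f_2$ is maximized over them either by a point mass where $f_1\ge0$, or by a measure with log-affine density on a segment that satisfies $\int f_1=0$.

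Let $\phi_n$ be the density of $\xi$, and take $f_1=F\phi_n$ and $f_2=(1_{\mathcal R}-p-F)\phi_n$. On a large enough ball, $(1_{\mathcal R}-p\pm F)\phi_n$ has positive Lebesgue integral for both signs. Replacing $F$ by $-F$ if necessary, the uniform measure on the ball has $\int f_1\ge0$ and $\int f_2>0$.

Since $|F|>1$ on $\mathcal R$, we have $f_2<0$ wherever $f_1\ge0$. The maximizer is therefore a measure on a segment. Multiply it by $\phi_n$ and normalize. In a suitable arclength coordinate $s$, the result is a truncated standard normal law under which ${\rm E}F=0$ and ${\rm P}(\mathcal R)>p$. We show that this is impossible.

*Step 2: the one-dimensional problem.* Along the segment, $|F'|\le\|\nabla F\|$ and $|F''|\le1$. If $F''=0$, then $\mathcal R$ is contained in $\{|s-{\rm E}s|\ge z\}$, and Lemma 1 with $\tau=d=0$ applies.

Otherwise $F=F''\cdot(u^2-{\rm E}u^2)/2$, where $u=\pm s+{\rm const}$ and the sign makes $u_0:={\rm E}u\ge0$. The variance $\sigma^2$ of a truncated standard normal is at most one. Put
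$$
\nu=\frac{z^2+1}{2},\qquad S=(u^2+\nu^2)^{1/2},\qquad S_0=(u_0^2+\sigma^2+\nu^2+z^2)^{1/2}.
$$
A point lies outside $\mathcal R$ if $|u^2-{\rm E}u^2|<2zS$. Since $u^2-{\rm E}u^2=S^2-S_0^2+z^2$ and $S_0>z$, this condition is equivalent to $|S-S_0|<z$.

The upper endpoint $u_+=\{(S_0+z)^2-\nu^2\}^{1/2}$ exceeds $u_0+z$. If $S_0-z\le\nu$, the condition holds for almost all $|u|<u_+$, and Lemma 1 with $\tau=d=0$ applies again.

In the remaining case the condition holds on $(u_-,u_+)$, where $u_-=\{(S_0-z)^2-\nu^2\}^{1/2}$. Let $\bar u$ be the center of this interval and $\omega\le\bar u$ its half-width. Then $\bar u\omega=zS_0$ and $\bar u^2+\omega^2=u_0^2+\sigma^2+2z^2$. Hence
$$
(\bar u^2-z^2)(\omega^2-z^2)=z^2\nu^2 ,
$$
and both factors are positive because their sum is. Write them as $y$ and $z^2\tau^2$, with $\tau>0$. Then $\sqrt y=\nu/\tau$ and $y\ge z\nu>3$.

Let $d=\bar u-u_0$. If $d\le0$, the interval contains $[u_0-z,u_0+z]$ and we conclude as before. If $d>0$, note that $u_0^2=y+z^2\tau^2-\sigma^2\ge y-1$. As $(y+2.7)(y-1)\ge y^2$ for $y>3$, we have $\bar u+u_0\ge2\sqrt y$. Therefore
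$$
d=\frac{z^2+\sigma^2-z^2\tau^2}{\bar u+u_0}\le\frac{2\nu-z^2\tau^2}{2\nu/\tau}=\tau-\frac{z^2\tau^3}{z^2+1}.
$$
Lemma 1 gives ${\rm P}(\mathcal R)\le p$, a contradiction.

For sharpness, take $F=s/\eta+(s^2-1)/2$ and use a constant $\kappa$ in place of $\kappa_1$. The event is (A.1) with $v^2=1$, $C=0$ and $G=\kappa$. By (A.2), its probability is $p+z\phi(z)\eta^2(\kappa_1-\kappa)+o(\eta^2)$ as $\eta\to0$.

*Part (ii).* In this part, $z$ is large and all constants, including those in $O(\cdot)$ terms, are absolute. Normalize ${\rm tr}(H^2)=2$. Symmetry of the spectrum gives ${\rm tr}(H)=0$ and $\|H\|_{\rm op}\le1$. Rotate coordinates so that $\xi=(s,\xi_1')'$ and
$$
F=\beta s+\tfrac12ms^2+Ls+Q,\qquad H=\begin{pmatrix}m&\ell'\\ \ell&H_1\end{pmatrix},\qquad L=\ell'\xi_1,\qquad Q=\tfrac12\xi_1'H_1\xi_1,
$$
with $\beta\ge0$. Then ${\rm E}Q=-m/2$ and ${\rm Var}(Q)=\tfrac12{\rm tr}(H_1^2)=1-\|\ell\|^2-m^2/2$. Let $\Upsilon=1+|L|+|Q|^{1/2}+\|H_1\xi_1\|$. The moment generating function of a Gaussian quadratic form gives ${\rm P}(\Upsilon>t)\le Ce^{-t^2/C}$.

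*Step 1: $\beta\le c_0z^3$, for a small constant $c_0$.* Choose $C_0$ so that ${\rm P}(\Upsilon>C_0z)\le p/2$. Also ${\rm P}(|s|>z+1/z)\le p/e$. Outside these two events, $A:=|\partial F/\partial s|\le2c_0z^3$. Since $F=s\,\partial F/\partial s-ms^2/2+Q$, we then have
$$
|F|\le zA+C'z^2,\qquad z(A^2+\kappa_0)^{1/2}\ge zA+\frac{z^2}{20c_0},
$$
with $C'$ independent of $c_0\le1$. Fix $c_0<1/(20C')$. The event in (ii) then has probability at most $p/2+p/e<p$.

*Step 2: $\beta>c_0z^3$.* Put $\eta=1/\beta$ and $\tau=z^6\eta^2/4$, so that $\tau$ is bounded. For a large constant $C_1$, both $\Upsilon$ and $|s|$ are at most $C_1\eta^{-1/3}$ outside an event of probability at most $p\eta^8$. In that range the ratio
$$
\frac{s+\eta(ms^2/2+Ls+Q)}{\big[\{1+\eta(ms+L)\}^2+\eta^2\|s\ell+H_1\xi_1\|^2+\eta^2\kappa_0\big]^{1/2}}
$$
has derivative $1+O(\eta^{2/3})$ in $s$. Let $s(\eta)$ be the point at which it equals $z$. Changing the signs of $s$, $\xi_1$ and $\eta$ together changes the sign of the ratio. The probability in (ii) is therefore
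$$
\pi={\rm E}\big[\bar\Phi(s(\eta))+\bar\Phi(s(-\eta));\ \Upsilon\le C_1\eta^{-1/3}\big]+O(p\eta^8).
$$

Let $Z=z+\Upsilon$, so that $\eta Z^3$ is bounded on this event. Divide $s,z,L,H_1\xi_1$ by $Z$, and divide $Q$ by $Z^2$. The equation for $s(\eta)/Z$ is then smooth, with bounded coefficients and two small parameters, $\eta Z$ and $\eta^2\kappa_0$. The implicit function theorem gives
$$
s(\eta)=z+s_1\eta+s_2\eta^2+s_3\eta^3+O(Z^9\eta^4),
$$
where $s_3=O(Z^6)$ and
$$
s_1=\tfrac12mz^2-Q,\qquad s_2=\tfrac12z\big(\kappa_0+\|z\ell+H_1\xi_1\|^2\big)-Ls_1 .
$$

Let $r=\phi(z)/\bar\Phi(z)\in[z,z+1/z]$. The derivatives of $\log\bar\Phi$ of orders two to four are bounded on $[0,\infty)$, so
$$
\log\frac{\bar\Phi(s(\eta))}{\bar\Phi(z)}=l_1\eta+l_2\eta^2+l_3\eta^3+O(Z^{10}\eta^4),
$$
with $l_1=-rs_1$, $l_2=-rs_2-(r^2-zr)s_1^2/2$ and $l_3=O(Z^7)$. Every term is bounded on the event. Put $x=l_1^2\eta^2$ and $y=-2l_2\eta^2$. Averaging over $\pm\eta$ gives
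$$
\pi/p={\rm E}\big[e^{-y/2}\cosh\sqrt x;\ \Upsilon\le C_1\eta^{-1/3}\big]+O(\tau^2/z^2).\tag{A.4}
$$

Write the integrand as $1+(x-y)/2+J(x,y)$. The function $J$ is smooth and has zero gradient at the origin. Since $|x-m^2\tau|+|y-\tau|=O(\Upsilon^4\tau/z^2)$, we have $J(x,y)=J(m^2\tau,\tau)+O(\Upsilon^8\tau^2/z^2)$ on the event. For the linear term, ${\rm E}(Ls_1)=0$ by symmetry, and
$$
{\rm E}(x-y)=\eta^2r\,{\rm E}(zs_1^2-2s_2)=-\eta^2rz\big\{(\kappa_0+1)(1-m^2)+(z^2-1)\|\ell\|^2\big\}\le-(1-m^2)\tau .
$$
By the Cauchy–Schwarz inequality, the restriction on $\Upsilon$ changes this expectation by $O(\eta^4)$. Substituting into (A.4),
$$
\pi/p\le e^{-\tau/2}\cosh(m\sqrt\tau)+O(\tau^2/z^2)\le1-c_1\tau^2+O(\tau^2/z^2)
$$
for some $c_1>0$. The last step holds because $|m|\le1$, $\tau$ is bounded, and $e^{-\tau/2}\cosh\sqrt\tau=1-\tau^2/12+O(\tau^3)$ is below one for every $\tau>0$. Thus $\pi\le p$ for large $z$. $\square$

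***Proof of Theorem 4:*** Let $q_{\rm A}$, $q_{\rm DK}$ and $q_{\rm NW}$ be $NT$ times the three estimators, computed from $x_{it}$ in place of $\hat v_{it}$. Their square roots are seminorms, and so is
$$
\|x\|_*:=\{NT\bar x^2+q_{\rm A}(x)+q_{\rm DK}(x)+q_{\rm NW}(x)\}^{1/2}.
$$
The rows of $K$ sum to at most $M$. By the triangle inequality, removing the overall mean changes each $q^{1/2}$ by at most $(1/N+M/T)^{1/2}\|x\|_*$. The panel of unit means has $q_{\rm NW}\le(M/T)q_{\rm A}(x)$, and the panel of time means has $q_{\rm NW}=q_{\rm DK}(x)/N$. So two-way demeaning changes $q_{\rm NW}^{1/2}$ by $o(1)\|x\|_*$. In view of the next lemma, we may work with the three forms $q$.

**Lemma 2.** *Let $x_{it}=T^{-1/2}a_i+N^{-1/2}g_t+w_{it}+e_{it}$, with scalar components centered as in (2.1). Under Assumption 1(i),*
$$
{\rm E}\|x\|_*^2\le C\big(\|a\|_4^2+\|g\|_4^2+\|w\|_4^2+\|e\|_4^2\big),
$$
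*where $C$ depends only on the mixing coefficients. The first component alone has ${\rm E}(q_{\rm DK}+q_{\rm NW})=O(M/T)$, and the second alone has ${\rm E}(q_{\rm A}+q_{\rm NW})=O(1/N)$.*

*Proof.* It suffices to treat the components separately. The inequality of Davydov (1968) bounds a covariance by a constant times the product of the $L^4$ norms and the square root of the mixing coefficient. So the absolute autocovariances of $g_t$ sum to at most $C\|g\|_4^2$. Conditioning on $\alpha_i$ gives the same bound for $w_{it}$.

The $w_{it}$ are uncorrelated across units, and the $e_{it}$ are uncorrelated across cells. For these two components, each of the four terms in $\|x\|_*^2$ has expectation at most the sum of the absolute autocovariances.

For $T^{-1/2}a_i$, the first two terms have expectation ${\rm Var}(a_i)$, and the last two have expectation at most $(M/T){\rm Var}(a_i)$. For $N^{-1/2}g_t$, the four terms are $T\bar g^2$, $T\bar g^2/N$, $g'Kg/T$ and $g'Kg/(NT)$. $\square$

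The next limit is of the type found by Menzel (2021) and Hounyo and Lin (2026). We need it jointly with the three variance terms.

**Lemma 3.** *Suppose Assumption 1(i) holds, $M\to\infty$ and $M/T\to0$. Let*
$$
x_{it}=T^{-1/2}\beta_a'\varphi_i+N^{-1/2}\beta_g'\psi_t+\varphi_i'\Lambda\psi_t+e_{it}.
$$
*Here $\varphi_i=\varphi(\alpha_i)$ and $\psi_t=\psi(\gamma_t)$ are centered finite-dimensional vectors with fourth moments, ${\rm Var}(\varphi_i)=I$ and ${\rm LRV}(\psi_t)=\Sigma$. The term $e_{it}=e(\alpha_i,\gamma_t,\varepsilon_{it})$ is bounded, is centered given $(\alpha_i,\gamma_t)$, and has variance $\sigma^2$. For independent standard normal $Z$, $W$ and $\zeta$, put*
$$
F=\beta_a'Z+\beta_g'\Sigma^{1/2}W+Z'\Lambda\Sigma^{1/2}W+\sigma\zeta,
$$
*and let $H$ be its Hessian. Then*
$$
\big(\sqrt{NT}\bar x,\ q_{\rm A},\ q_{\rm DK},\ q_{\rm NW}\big)\Rightarrow\big(F,\ \|\nabla_ZF\|^2+\sigma^2,\ \|\nabla_WF\|^2+\sigma^2,\ \tfrac12{\rm tr}(H^2)+\sigma^2\big).
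$$

*Proof.* Let $Z_N=N^{-1/2}\sum_i\varphi_i$ and $W_T=T^{-1/2}\sum_t\psi_t$. Let $\widehat I=N^{-1}\sum_i\varphi_i\varphi_i'$ and $\widehat\Sigma=T^{-1}\sum_{t,s}K_{ts}\psi_t\psi_s'$. Then $Z_N\Rightarrow Z$ and $\widehat I\overset p\to I$.

For a centered stationary sequence with fourth moments and mixing exponent $\lambda>2$, Ibragimov (1962) gives $W_T\Rightarrow\Sigma^{1/2}W$. Under the same conditions and our bandwidth rates, de Jong and Davidson (2000, Theorem 2.1) give $\widehat\Sigma\overset p\to\Sigma$.

Given all $\alpha_i$ and $\gamma_t$, the $e_{it}$ are independent and bounded. By Lemma 2, the panel average of any bounded function of $(\alpha_i,\gamma_t,\varepsilon_{it})$ converges in probability to its mean. In particular the average conditional variance of $e_{it}$ tends to $\sigma^2$. The conditional Lindeberg theorem gives $\sqrt{NT}\bar e\Rightarrow\sigma\zeta$, independently of $Z$ and $W$.

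Let $x^0=x-e$. After dropping the negligible terms identified in Lemma 2, the three forms at $x^0$ are
$$
(\beta_a+\Lambda W_T)'\widehat I(\beta_a+\Lambda W_T),\qquad(\beta_g+\Lambda'Z_N)'\widehat\Sigma(\beta_g+\Lambda'Z_N),\qquad{\rm tr}(\Lambda\widehat\Sigma\Lambda'\widehat I).
$$

It remains to show that $e$ adds $\sigma^2+o_p(1)$ to each form. Each is $q(x)=x'\Gamma x/(NT)$, where $\Gamma$ is positive semi-definite, has unit diagonal, and satisfies $\|\Gamma\|_{\rm op}\le\max(T,NM)=o(NT)$. The cross term $x^{0\prime}\Gamma e/(NT)$ has conditional mean zero and conditional variance at most $C\|\Gamma\|_{\rm op}q(x^0)/(NT)=o_p(1)$. The diagonal part of $q(e)$ tends to $\sigma^2$. Its off-diagonal part has mean zero and variance at most $C\,{\rm tr}(\Gamma^2)/(NT)^2\le C\|\Gamma\|_{\rm op}/(NT)\to0$. $\square$

We now prove the theorem. For i.i.d. data with mean zero and unit variance, each form $q$ has expectation one. Thus the three positive semi-definite terms in (2.2) each have inflation factor tending to one. This gives regularity and $\rho_{NT}\to2+\kappa$.

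To prove validity, take any sequence $R_n$, where $n$ indexes $(N,T)$. It suffices to bound the rejection probability along a further subsequence of any given subsequence. Put
$$
s_n^2=T\,{\rm Var}(R_na_i)+N\,{\rm LRV}(R_ng_t)+{\rm LRV}(R_nw_{it})+{\rm Var}(R_ne_{it}).
$$
If $s_n=0$, Assumption 1(iii) gives $R_n(y_{it}-\theta)=0$, and the test does not reject.

Otherwise write $x^{(n)}=R_n(y-\theta)/s_n$ in the form of Lemma 2. Each of its four components lies in a fixed finite-dimensional space of functions. By Assumption 1(iii), the square root of the corresponding variance or long-run variance is a norm on that space, and the four squared norms sum to one. Along a subsequence the components therefore converge in $L^4$, to limits $a^\infty,g^\infty,w^\infty,e^\infty$.

Fix a small $\epsilon>0$. Finite sums of products of bounded functions are dense in $L^4$ of a product measure, and centering in each argument is a bounded operator. So $w^\infty$ is within $\epsilon$ in $L^4$ of a finite sum of products of centered functions. By truncation and conditional centering, $e^\infty$ is within $\epsilon$ of a bounded, conditionally centered function.

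These two approximations, together with $a^\infty$ and $g^\infty$, define a panel $x^*$ of the form in Lemma 3. Lemma 2 gives $\limsup{\rm E}\|x^{(n)}-x^*\|_*^2\le C\epsilon^2$. For small $\epsilon$, the limit $F$ for $x^*$ has variance at least $1/2$.

For $\kappa\ge0$, the map $x\mapsto\sqrt{NT}\{|\bar x|-z\widehat\Omega_\kappa(x)^{1/2}\}$ is Lipschitz with respect to $\|\cdot\|_*$, uniformly in $(N,T)$. Markov's inequality and Lemma 3 bound the upper limit of the rejection probability by
$$
C\epsilon+{\rm P}\big(|F|\ge zS-\sqrt\epsilon\big),\qquad S^2=\|\nabla F\|^2+\tfrac12\kappa\,{\rm tr}(H^2).\tag{A.5}
$$
The nonzero eigenvalues of $H$ are plus and minus the nonzero singular values of $\Lambda\Sigma^{1/2}$. They are symmetric about zero, and $\tfrac12{\rm tr}(H^2)\ge\|H\|_{\rm op}^2$.

The functions $\kappa_0$ and $\kappa_1$ are increasing, and $p\le0.10$ implies $z^2>2.7$. So under the sufficient condition in either (i) or (ii), Theorem 3 applies at every $z'<z$ close enough to $z$. Hence (A.5) is at most
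$$
C\epsilon+2\bar\Phi(z')+{\rm P}\big(\|\nabla F\|\le\sqrt\epsilon/(z-z')\big).
$$

To bound the last term, note that ${\rm E}e^{-tX^2}\le(1+2t{\rm E}X^2)^{-1/2}$ for any normal variable $X$ and any $t\ge0$. In an eigenbasis of $H$, the coordinates of $\nabla F$ are independent normals, and ${\rm E}\|\nabla F\|^2\ge{\rm Var}(F)\ge1/2$. Thus ${\rm E}e^{-t\|\nabla F\|^2}\le(1+t)^{-1/2}$. Taking $t=u^{-2}$ gives ${\rm P}(\|\nabla F\|\le u)\le eu$ for every $u>0$.

Letting $\epsilon\to0$ and then $z'\uparrow z$ proves (i) and sufficiency in (ii).

Finally, for fixed $R$ as in (iii), $s_n\to\infty$ and so $w^\infty=e^\infty=0$. Then $F$ is linear with unit variance. Lemmas 2 and 3 give $\sqrt{NT}R(\widehat\theta-\theta)/s_n\Rightarrow N(0,1)$ and $NT\widehat\Omega_\kappa(Ry)/s_n^2\overset p\to1$ for every real $\kappa$. This proves (iii) and consistency. Necessity in (ii) now follows from Theorem 2(i). $\square$
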